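# An active-set Euclidean proximal method that solves planted random bound-constrained quadratic programs using logarithmically many faces

Claude

*Autonomous unpublished manuscript*

**Abstract**

An active-set method for convex quadratic minimization on a box is analyzed on random problems with a planted solution. The Hessian has a prescribed spectrum and uniformly random eigenvectors. The solution has comparable numbers of free and active variables, with evenly spread slacks and multipliers. The multipliers lie on a scale determined by the spectrum, and this scale is given to the method. With probability tending to one, the exact solution is found after factorizations on at most $\log_2 n$ faces and polylogarithmically many projected gradient steps, whatever the condition number. The same holds for Gaussian linear programs with a planted optimal basis of size proportional to $n$. The bounds are asymptotic and assume exact arithmetic.

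**Key words:** Bound-constrained optimization, active-set methods, proximal methods, probabilistic analysis, linear programming.

## 1 Introduction

Active-set methods for bound-constrained minimization alternate between work inside a face of the box and steps that change the face. Andretta, Birgin and Martínez [3] combine Euclidean trust regions inside faces with projected gradient steps between them. They report that face changes are rare in practice. They also argue that a method able to add and drop constraints efficiently does not need interior iterates.

Existing theory does not explain why so few faces are needed. The classical rates for convex quadratics depend on the condition number [10]. For smooth objectives, the bound of [4] for a method that leaves faces by projected gradients is $O(n\varepsilon^{-2})$. Active-set pivoting on a cube can take superpolynomially many steps on polynomial objectives [9].

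The probabilistic analyses known to us give bounds that are polynomial in the dimension. For random linear programs, there are quadratic bounds on the number of pivots [1] and $O(\sqrt n\log n)$ bounds on the number of interior-point iterations [21]. The closest result is due to Xiong [20], who uses Todd's model [17] with a planted optimal basis. For $m$ equations and $n$ variables, he proves that a restarted first-order method, which uses no factorizations, identifies the basis in $\tilde O(n^{2.5}m^{0.5})$ iterations.

We prove a polylogarithmic bound. As in the test problems of Moré and Toraldo [15], the spectrum, the solution and the multipliers are chosen first. We then draw the eigenvectors uniformly at random. Up to a factor $\gamma$, we assume the following.

- The numbers of free and active variables are of order $n$.
- The $i$-th smallest slack of a free variable is of order $i/n$, and so is the $i$-th smallest nonzero multiplier.
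- The objective is scaled so that its eigenvalues satisfy $\sum_i h_i/(1+h_i)=m$, where $m$ is the number of free variables.

Every positive definite spectrum can be scaled in this way. The last assumption therefore fixes the size of the multipliers and leaves the conditioning arbitrary.

For $\gamma$ polylogarithmic in $n$, with probability $1-o(1)$, our method finds the exact solution after factorizations on at most $\log_2 n$ faces and $(\log n)^{O(1)}$ further steps of cost $O(n^2)$. Infinite eigenvalues are allowed, so the result covers planted Gaussian linear programs with $m$ proportional to $n$. We know of no earlier polylogarithmic iteration bound for either class.

The proof rests on a balance between two counts. At root-mean-square distance $\varepsilon$ from the solution, about $\varepsilon n$ variables have an uncertain status. The linearized optimality system has at most about $\varepsilon n$ singular values below $\varepsilon$. Regularization slightly stronger than $\varepsilon$ makes the uncertain variables well conditioned, so one factorization can serve many status changes. The bounds, in turn, prevent long moves along the nearly singular directions.

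The method is a primal-dual one, and it differs from the algorithm of [3]. It uses the splitting residual of Lions and Mercier [14] and the proximal point method [16]. It is related to primal-dual active-set methods [12] and to regularized semismooth Newton methods [19]. The analysis borrows restricted eigenvalues and block decompositions from compressed sensing [5], determinant identities from volume sampling [8], and the idea of escape through a mesh [11].

Section 2 treats the algorithm used on one face. Section 3 defines the full method and analyzes it under two deterministic conditions. Section 4 proves that random problems satisfy these conditions and contains the main result, Theorem 3. Section 5 discusses the limitations.

## 2 Inner algorithm

Let $\Omega=\{x\in\mathbb R^n\mid \ell\le x\le u\}$, where $u_i-\ell_i\ge1$ and infinite bounds are allowed. We write $P$ for the projection onto $\Omega$, $\|\cdot\|$ for the Euclidean or spectral norm, and $v_T$ for the subvector of $v$ indexed by $T$. We minimize over $\Omega$ the function

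$$f(x)=(s^*)^T(x-x^*)+\frac12\sum_{i=1}^n h_i\,\big(U_i^T(x-x^*)\big)^2. \tag{1}$$

Here $U=(U_1,\dots,U_n)$ is orthogonal, $h_i\in[0,\infty]$, and $x^*=P(x^*-s^*)$. An infinite $h_i$ stands for the constraint $U_i^T(x-x^*)=0$. Thus $x^*$ is a solution and $s^*$ is its multiplier vector.

The method does not know $x^*$ or $s^*$. It uses only the affine map

$$2\operatorname*{argmin}_x\Big\{f(x)+\tfrac12\|x-v\|^2\Big\}-v=Qv+b,\qquad Q=U\operatorname{diag}\Big(\frac{1-h_i}{1+h_i}\Big)U^T,$$

which is obtained from the problem data by one factorization. Define

$$r(z)=z-Q(2P(z)-z)-b,\qquad z^*=x^*-s^*.$$

The map $I-r$ is nonexpansive and $r(z^*)=0$. If $r(z)=0$, then $P(z)$ solves the problem.

Let $F=\{i\mid \ell_i<z_i^*<u_i\}$, let $A$ be its complement, and put $m=|F|$. The *margin* of variable $i$ is

$$a_i=\min\{1,\ |z_i^*-\ell_i|,\ |z_i^*-u_i|\}.$$

The following assumption, with $\gamma\ge2$, is in force throughout.

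**Assumption 1.** *We have $n/\gamma\le m\le n-n/\gamma$ and $\|z^*\|\le\gamma\sqrt n$. Within each of $F$ and $A$, the $i$-th smallest margin lies in $[i/(\gamma n),\ \gamma i/n]$.*

The method has one parameter, an even integer $\Lambda$ such that

$$C_0\gamma^2\log n\le\Lambda\le\sqrt n, \tag{2}$$

where $C_0$ is a sufficiently large absolute constant. The letters $c$ and $C$ denote positive absolute constants that do not depend on $C_0$. By (2), $e^{-\Lambda/2}$ is negligible compared with each product of fixed negative powers of $n$ and $\Lambda$ that occurs below.

At least half of any index set $T$ lies in $F$ or in $A$. Assumption 1 therefore gives

$$\sum_{i\in T}a_i^2\ge\frac{|T|^3}{24\gamma^2n^2}\ge\frac{|T|^3}{\Lambda n^2}. \tag{3}$$

A *face* $\Phi$ consists of a free set $F'$, its complement $A'$, and values $\bar x_i\in\{\ell_i,u_i\}$ for $i\in A'$. An index is *mislabelled* if its status in $\Phi$ (free, lower or upper) differs from its status at $x^*$. The *defect* $d(\Phi)$ is defined by

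$$d(\Phi)^2=\sum_{i\in F'}(s_i^*)^2+\sum_{i\in A'}(\bar x_i-x_i^*)^2 .$$

A mislabelled index contributes at least $a_i^2$ to this sum, and the other indices contribute zero.

**Proximal subproblem**

Given $\delta\in(0,1/\Lambda]$ and a center $y$, put $t=(1-\delta)/(1+\delta)$. Let $\Pi(y)$ be the unique solution $z$ of

$$t\,r(z)=(1-t)(y-z). \tag{4}$$

Since $r$ is monotone and continuous, $\Pi$ is firmly nonexpansive. Also, $\Pi(z^*)=z^*$. With $x=P(z)$ and $s=x-z$, equation (4) reads $s=Bx+c_y$, where

$$B=(I+tQ)^{-1}(I-tQ),\qquad c_y=-(I+tQ)^{-1}\big(tb+(1-t)y\big).$$

So (4) is the optimality condition for minimizing $\frac12x^TBx+c_y^Tx$ on $\Omega$. The eigenvalues of $B$ are $(h_i+\delta)/(1+\delta h_i)$, and they lie in $[\delta,1/\delta]$.

**Inner Algorithm**

Given $\delta$, $y$ and $\Phi$, set $\hat x_{A'}=\bar x_{A'}$ and $\hat s_{F'}=0$. Put $\tau_i=1/\Lambda$ on $A'$ and $\tau_i=\Lambda$ on $F'$. Repeat the following two steps $\Lambda^3$ times.

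**Step 1.** *Solve on the face.* Find $x$ and $s$ such that $s=Bx+c_y$, $x_{A'}=\hat x_{A'}$ and $s_{F'}=\hat s_{F'}$.

**Step 2.** *Take a projected gradient step.* Set $\zeta_i=x_i-\tau_is_i$, $\hat x=P(\zeta)$ and $\hat s_i=(\hat x_i-\zeta_i)/\tau_i$.

Return $y^+=x-s$ and the face $\Phi^+$ of $\hat x$.

**Remark.** Step 1 always uses the same matrix $B_{F'F'}$, which does not depend on $y$.

The analysis needs the following condition.

**Condition R($\delta$).** *For every $T$ with $|T|\le\delta n$, every $x$ supported in $F\cup T$ and every $s$ supported in $A\cup T$,*

$$\|x_T\|^2\le\tfrac\Lambda2\,x^TBx,\qquad \|s_T\|^2\le\tfrac\Lambda2\,s^TB^{-1}s .$$

For a partition $(F',A')$, let $S$ be diagonal with entries $1$ on $F'$ and $-1$ on $A'$. Put

$$W=QS,\qquad R=(I-tW)^{-1},\qquad M=2R-I .$$

Given a pair $(\Delta x,\Delta s)$, we split $p=\Delta x-\Delta s$ as $p=\beta+\nu$, where

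$$(\beta_i,\nu_i)=(\Delta x_i,-\Delta s_i)\ \text{ on }F',\qquad (\beta_i,\nu_i)=(-\Delta s_i,\Delta x_i)\ \text{ on }A'.$$

Then $\Delta x+\Delta s=S(p-2\nu)$. Hence, for every $q$,

$$p=tQ(\Delta x+\Delta s)+q\quad\Longleftrightarrow\quad \beta+M\nu=Rq. \tag{5}$$

We will use the identities

$$\tfrac12(M+M^T)=R^T(I-t^2W^TW)R=R(I-t^2WW^T)R^T. \tag{6}$$

We will also use $\|R\|\le1/\delta$, $1-t\le2\delta$, $1-t^2\ge\delta$ and $(1-t)^2/(1-t^2)=\delta$.

**Lemma 1.** *Assume R($\delta$). Let $T$ contain the symmetric difference of $F$ and $F'$, with $|T|\le\delta n$. For every $\nu$ supported in $T$ and every $q$,*

$$\|\nu\|^2+\|(M\nu)_T\|^2\le\Lambda\,\nu^TM\nu,\qquad \|M_{TT}\|\le\Lambda, \tag{7}$$

$$\|R\nu\|^2\le\frac{\Lambda\|\nu\|^2}{1-t^2},\qquad \|(Rq)_T\|^2\le\frac{\Lambda\|q\|^2}{1-t^2}. \tag{8}$$

*Proof.* Consider the pair whose splitting is $(\beta,\nu)=(-M\nu,\nu)$. By (5), $\Delta s=B\Delta x$. The vector $\Delta x$ is supported in $F\cup T$, and $\Delta s$ is supported in $A\cup T$. Moreover,

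$$\nu^TM\nu=\Delta x^TB\Delta x=\Delta s^TB^{-1}\Delta s.$$

Adding the two inequalities of R($\delta$) gives the first part of (7). The second part follows by Cauchy–Schwarz. Finally, (6) and (7) bound both $\|R\nu\|$ and $\|R^T\nu\|$, which gives (8). $\square$

**Theorem 1.** *Assume that $\delta n\ge\Lambda$, that R($\delta$) holds, and that*

$$d(\Phi)\le D:=\delta^{3/2}\sqrt n/\Lambda^2,\qquad \|y-z^*\|\le\delta\sqrt n/\Lambda^4 .$$

*Then the output of the Inner Algorithm satisfies*

$$\|y^+-\Pi(y)\|\le e^{-\Lambda/2},\qquad d(\Phi^+)\le\Lambda^3\sqrt\delta\,\|y-z^*\|+e^{-\Lambda/2}.$$

*Proof.* Let $T_0$ be the set of indices mislabelled by $\Phi$. By (3), $|T_0|\le\delta n/\Lambda$.

Number the passes $l=0,1,\dots$, continuing them indefinitely for the purpose of the proof. Let $(\beta^l,\nu^l)$ be the splitting of $(x-x^*,s-s^*)$ in pass $l$. Define

$$w^l=\nu^l+\beta^l/\Lambda,\qquad E_l=\{i\mid |w^l_i|\ge a_i/\Lambda\},\qquad E_{-1}=\emptyset .$$

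The vector $\nu^0$ is supported in $T_0$ and has norm $d(\Phi)$. In every pass, (5) holds with $q=(1-t)(y-z^*)$.

Put $\zeta_i^*=x_i^*-\tau_is_i^*$, so that $P(\zeta^*)=x^*$. The difference $\zeta_i-\zeta_i^*$ equals $w_i^l$ on $A'$ and $\Lambda w_i^l$ on $F'$. Both $P$ and $I-P$ are 1-Lipschitz in each coordinate. Thus $\nu_i^{l+1}$ is a fixed 1-Lipschitz function of $w_i^l$ that vanishes at zero.

The distance from $\zeta_i^*$ to the bounds is at least $a_i/\Lambda$ on $A'$ and at least $a_i$ on $F'$. So $\hat x_i$ has the correct status whenever $i\notin E_l$. It follows that $\nu^{l+1}$ is supported in $T_0\cup E_l$.

Let $T\supset T_0$ with $|T|\le\delta n$, and let $\nu$ be supported in $T$. Expanding the square and using (7), we get

$$\|(\nu-M\nu/\Lambda)_T\|\le(1-\Lambda^{-2})\|\nu\|. \tag{9}$$

If $T$ also contains $E_{l-1}$, then (8) and (9) give

$$\|w^l_T\|\le(1-\Lambda^{-2})\|\nu^l\|+\sqrt{\delta/\Lambda}\,\|y-z^*\|. \tag{10}$$

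The last term is at most $D/\Lambda^2$.

We show by induction that $\|\nu^l\|\le D$ and $|E_{l-1}|\le\delta n/4$. Suppose that this holds for $l$, and that $E_l$ contains a set $E'$ of size $\lfloor\delta n/4\rfloor$. Then (3) gives

$$\|w^l_{E'}\|^2\ge\frac{\delta^3n}{125\Lambda^3}>D^2.$$

This contradicts (10) with $T=T_0\cup E_{l-1}\cup E'$. Hence $|E_l|\le\delta n/4$. Now (10) with $T=T_0\cup E_{l-1}\cup E_l$ gives $\|\nu^{l+1}\|\le D$, which completes the induction.

Apply (9) to $\nu^{l+1}-\nu^l$, with $T=T_0\cup E_{l-1}\cup E_l\cup E_{l+1}$. We obtain

$$\|\nu^{l+2}-\nu^{l+1}\|\le(1-\Lambda^{-2})\|\nu^{l+1}-\nu^l\|.$$

So $\nu^l$ converges, and its distance to the limit is at most $2D\Lambda^2(1-\Lambda^{-2})^l$. The limiting pair satisfies $s=Bx+c_y$ and $x=P(x-s)$, so its value of $x-s$ is $\Pi(y)$. By (5), $x-s$ depends on $\nu$ through the matrix $I-M=-2tWR$, whose norm is at most $2/\delta$. Taking $l=\Lambda^3-1$ proves the first claim.

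For this $l$, every index mislabelled by $\Phi^+$ lies in $E_l$. If such an index is labelled active, then $|\hat x_i-x_i^*|\le|\zeta_i-\zeta_i^*|\le\Lambda|w_i^l|$. If it is labelled free, then $\tau_i|s_i^*|\le|\zeta_i-\zeta_i^*|$, so $|s_i^*|\le\Lambda|w_i^l|$. Therefore $d(\Phi^+)\le\Lambda\|w^l_{E_l}\|$. Iterating (10) gives

$$\|w^l_{E_l}\|\le e^{-\Lambda}D+\Lambda^{3/2}\sqrt\delta\,\|y-z^*\|,$$

and the second claim follows. $\square$

## 3 Algorithm BEPA

The box Euclidean proximal algorithm (BEPA) changes its working face only when it halves the regularization.

**Algorithm BEPA**

Put $K=\Lambda^{120}$.

**Step 1.** *Initialize.* Starting from $y=0$, repeat $y\leftarrow y-r(y)/2$ a total of $K$ times. Let $\Phi$ be the face of $P(y)$, and set $\delta=1/\Lambda$.

**Step 2.** *Work on one face.* Form $B$ and factorize $B_{F'F'}$. Call the Inner Algorithm $K+1$ times with this $\delta$ and $\Phi$, replacing $y$ by $y^+$ after each call.

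**Step 3.** *Change the face.* Replace $\Phi$ by the face returned by the last call, and halve $\delta$. If $\delta\ge\Lambda/n$, go to Step 2.

**Step 4.** *Finish.* Solve

$$x-s=Q(x+s)+b,\qquad x_{A'}=\bar x_{A'},\qquad s_{F'}=0 .$$

If this system has a unique solution and $x=P(x-s)$, return $x$. Otherwise declare failure.

**Remarks.** Any point returned is a solution. The method factorizes matrices on at most $\log_2n$ faces. Apart from forming and factorizing its matrices, it takes at most $\Lambda^{124}$ steps of cost $O(n^2)$. Its total cost is $O(n^3\log n+n^2\Lambda^{124})$ arithmetic operations.

The second deterministic condition is an error bound.

**Condition E.** *If $\|z-z^*\|\le\gamma\sqrt n$, then $\|z-z^*\|^2\le\Lambda^{40}\sqrt n\,\|r(z)\|$.*

**Theorem 2.** *Suppose that Condition E holds, and that R($\delta$) holds for every $\delta$ used in Step 2. Then BEPA returns $x^*$.*

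*Proof.* We use a standard property of a firmly nonexpansive map with fixed point $z^*$. The distance of its iterates from $z^*$ does not increase. Moreover, one of the first $K$ steps has length at most $K^{-1/2}$ times the initial distance.

We claim that each execution of Step 2 starts with

$$\|y-z^*\|\le\rho:=\delta\sqrt n/\Lambda^5,\qquad d(\Phi)\le\delta^{3/2}\sqrt n/\Lambda^2 . \tag{11}$$

The map used in Step 1 is firmly nonexpansive. Some iterate therefore has $\|r\|\le2\gamma\sqrt n/\Lambda^{60}$. By Condition E, Step 1 ends with $\|y-z^*\|\le\sqrt n/\Lambda^9$. The face of $P(y)$ has defect at most $\|y-z^*\|$, because $P$ and $I-P$ are 1-Lipschitz in each coordinate. Thus (11) holds initially.

Assume (11), and let $\tilde y_k=\Pi^k(y)$ be the exact proximal iterates. By (4), some $k\le K$ satisfies $\|r(\tilde y_k)\|\le3\delta\rho/\Lambda^{60}$. Condition E then gives

$$\|\tilde y_{K+1}-z^*\|^2\le\|\tilde y_K-z^*\|^2\le3\rho^2/\Lambda^{15}.$$

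By induction on $k$, Theorem 1 applies to every call, and the $k$-th computed center lies within $ke^{-\Lambda/2}$ of $\tilde y_k$. The last two centers are therefore within $\rho/\Lambda^7$ of $z^*$. By Theorem 1 again, the new face satisfies

$$d(\Phi)\le2\delta^{3/2}\sqrt n/\Lambda^9. \tag{12}$$

This proves (11) for $\delta/2$.

The last execution of Step 2 has $\delta<2\Lambda/n$. Then (12) gives $d(\Phi)<1/(\gamma n)\le\min_ia_i$, so no index is mislabelled. Hence $(x^*,s^*)$ solves the system of Step 4, whose matrix is $I-W$. Since $r(z)=(I-W)(z-z^*)$ near $z^*$, Condition E shows that this matrix is nonsingular. $\square$

## 4 Random problems

Define $N(\mu)=\sum_i h_i/(\mu+h_i)$, where an infinite $h_i$ contributes 1.

**Assumption 2.** *The data $\Omega,x^*,s^*,h_1,\dots,h_n$ are fixed, and $N(\gamma)\le m\le N(1/\gamma)$. The matrix $U$ has the uniform (Haar) distribution on the orthogonal group.*

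**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and that $\Lambda$ satisfies (2). With probability at least $1-C/\Lambda$, BEPA returns $x^*$. It factorizes matrices on at most $\log_2n$ faces and takes at most $\Lambda^{124}$ further steps of cost $O(n^2)$.*

The proof requires five lemmas. From now on, $S,W,R,M$ and the splitting $\beta+\nu$ refer to the optimal partition $(F,A)$. We put $k=\lceil\log n\rceil$. We write $e_j$ for the $j$-th elementary symmetric polynomial, and $Y_{[q]}$ for the leading $q\times q$ block of a matrix $Y$.

**Lemma 2.** *Let $Y$ be an $n\times n$ symmetric matrix with fixed eigenvalues $\varphi_i>0$ and Haar eigenvectors. Let $q\ge k$ be an integer with $\sum_i\varphi_i/(1+\varphi_i)\ge q$. With probability at least $1-n^{-3}$, the eigenvalues $\lambda_1\ge\dots\ge\lambda_q$ of $Y_{[q]}$ satisfy*

$$\sum_{i\le q-k}1/\lambda_i\le Cn.$$

*Proof.* The squared determinant $X$ of a $q\times q$ block of a Haar matrix has Wilks' distribution [2, Section 8.4]. That is, it is distributed as a product of independent variables

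$$\xi_i\sim\mathrm{Beta}\big(i/2,\,(n-q)/2\big),\qquad i=1,\dots,q.$$

In particular, $\mathbb EX=1/\binom nq$.

Multiplying $\xi_i$ by an independent $\chi^2_{i+n-q}$ variable gives a $\chi^2_i$ variable. Jensen's inequality therefore yields

$$\mathbb E(\xi_i/\mathbb E\xi_i)^{-1/4}\le\mathbb E(\chi_i^2/i)^{-1/4}.$$

The right side is finite for $i=1,2$ and is at most $(i/(i-2))^{1/4}$ for $i\ge3$. Hence $\mathbb E(X/\mathbb EX)^{-1/4}\le C\sqrt n$.

By the Cauchy–Binet formula, $\binom nq\det Y_{[q]}/e_q(\varphi)$ is a convex combination of copies of $X/\mathbb EX$. By convexity, it satisfies the same moment bound. The same formula, applied to the principal minors of order $q-k$, gives

$$\mathbb E\,e_{q-k}(\lambda)=\binom qk e_{q-k}(\varphi)\Big/\binom n{q-k}.$$

Two applications of Markov's inequality show that, with probability at least $1-n^{-3}$,

$$e_k(1/\lambda)=\frac{e_{q-k}(\lambda)}{\det Y_{[q]}}\le n^C\binom{n-q+k}{k}\frac{e_{q-k}(\varphi)}{e_q(\varphi)} .$$

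Choose $\theta\le1$ with $\sum_i\theta\varphi_i/(1+\theta\varphi_i)=q$. A sum of independent Bernoulli variables with these means takes the value $j$ with probability proportional to $\theta^je_j(\varphi)$. When the mean of such a sum is an integer, it is also the mode [7]. Thus $e_{q-k}(\varphi)\le e_q(\varphi)$, and so $k!\,e_k(1/\lambda)\le n^{C+k}$.

Finally, summing over ordered $k$-tuples of distinct indices gives

$$k!\,e_k(1/\lambda)\ge\Big(\sum_{i\le q-k}1/\lambda_i\Big)^k.$$

Take $k$-th roots, and note that $n^{C/k}\le e^C$. $\square$

**Lemma 3.** *Let $Y$ be as in Lemma 2, with $q=m$, and let $\eta\in(0,1)$. With probability at least $1-C\eta-n^{-3}$,*

$$\|Y_{[m]}^{-1}\|\le Ckn/\eta^5.$$

*Proof.* We use the following consequence of Markov's inequality.

$(*)$ Suppose that each of several nonnegative random variables is below $a$ with probability at most $\eta$. Then any fixed convex combination of them is below $a/2$ with probability at most $2\eta$.

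First let $Y'$ be a positive semidefinite matrix of order $q\ge m$ with Haar eigenvectors. Suppose that $m$ of its eigenvalues satisfy $\sum_{i\le m}1/\lambda_i\le\Sigma$. We claim that, with probability at least $1-C\eta$,

$$\|(Y'_{[m]})^{-1}\|\le(q-m+1)\,\Sigma/\eta^5. \tag{13}$$

Let $X$ consist of the first $m$ rows of the corresponding eigenvectors. Let $\rho_i$ be the squared norm of row $i$ of $X^{-1}$, and let $\bar\rho$ be the average of the $\rho_i$. Since $Y'_{[m]}\succeq X\operatorname{diag}(\lambda_i)X^T$, the left side of (13) is at most $\sum_i\rho_i/\lambda_i$.

The law of $X$ is invariant under orthogonal multiplication on either side. Given the singular values of $X$, each $\rho_i/\bar\rho$ is therefore a convex combination of the numbers $mv_j^2$, where $v$ is a uniform unit vector. By Markov's inequality and $(*)$, outside an event of probability $C\eta$,

$$\sum_i\rho_i/\lambda_i\le\bar\rho\,\Sigma/\eta\le\rho_1\Sigma/\eta^3 .$$

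Condition on the eigenvectors numbered $2,\dots,m$. Then $\rho_1^{-1/2}$ is the absolute inner product of the first eigenvector with a fixed unit vector orthogonal to those eigenvectors. The first eigenvector is uniform on the unit sphere of their orthogonal complement, which has dimension $q-m+1$. So $\rho_1\le(q-m+1)/\eta^2$ with probability at least $1-C\eta$. This proves (13).

We now distinguish two cases.

(a) Suppose that $\sum_i2\varphi_i/(1+2\varphi_i)\ge m+k$. Apply Lemma 2 to $2Y$ with $q=m+k$. Given its spectrum, $Y_{[q]}$ has Haar eigenvectors. We can therefore apply (13) to $Y'=Y_{[q]}$, with $\Sigma=Cn$.

(b) Otherwise, subtracting $\sum_i\varphi_i/(1+\varphi_i)\ge m$ gives

$$\sum_i\min\{\varphi_i,1/\varphi_i\}\le6\sum_i\frac{\varphi_i}{(1+\varphi_i)(1+2\varphi_i)}\le6k.$$

Let $m_0$ be the number of $\varphi_i\ge1$. If $m_0\ge m$, apply (13) with $q=n$ and $\Sigma=6k$.

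If $m_0<m$, then $m-m_0\le\sum_{\varphi_i<1}\varphi_i\le6k$. The vector of eigenvalues below 1 thus dominates a convex combination of zero-one vectors with $m-m_0$ ones. Hence $Y$ dominates a convex combination of matrices to which (13) applies with $q=n$ and $\Sigma=12k$. The smallest eigenvalue is a concave function of the matrix, so $(*)$ completes the proof. $\square$

Let $\mathcal D$ consist of the numbers in $[\Lambda/n,1/\Lambda]$ of the form $j/n$ or $2^{-j}/\Lambda$, with $j$ an integer. It has fewer than $2n$ elements.

**Lemma 4.** *Under the assumptions of Theorem 3, with probability at least $1-C/\Lambda$, Condition R($\delta$) holds for all $\delta\in\mathcal D$, and*

$$\|(I-W)p\|\ge\|p\|/(n\Lambda^7)\quad\text{for all }p. \tag{14}$$

*Proof.* Let $\delta\le1/\Lambda$, and let $\varphi_i$ be the eigenvalues of $2\gamma B$. Put $\pi_i=\gamma h_i/(1+\gamma h_i)$, so that $\sum_i\pi_i\ge m$. Then

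$$\frac{\varphi_i}{1+\varphi_i}=\frac{2\gamma\big(\pi_i+\gamma\delta(1-\pi_i)\big)}{\gamma(1+2\gamma\delta)(1-\pi_i)+(2\gamma+\delta)\pi_i}.$$

This is an increasing linear-fractional function of $\pi_i\in[0,1]$. Its denominator is positive and increasing, so the function is concave. Its values at 0 and 1 are at least $\gamma\delta$ and $1-\delta$. Consequently,

$$\sum_i\frac{\varphi_i}{1+\varphi_i}\ge(n-m)\gamma\delta+m(1-\delta)\ge m .$$

Lemmas 2 and 3 therefore apply to $2\gamma B$ and the block $F$. Replacing $h_i$ by $1/h_i$ and using $N(\gamma)\le m$, we see that they also apply to $2\gamma B^{-1}$ and the block $A$.

*Condition R.* Let $\delta\in\mathcal D$. By Lemma 2, with probability at least $1-n^{-3}$,

$$\operatorname{tr}B_{FF}^{-1}\le C\gamma n+k/\delta\le C\gamma n.$$

For $|T|\le\delta n$, put $E=F\cup T$ and $Y=(B_{EE})^{-1}$. Then $\|Y\|\le1/\delta$. On the event above, eigenvalue interlacing gives $\operatorname{tr}Y\le C\gamma n$ for all such $T$.

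The law of $Y$ is orthogonally invariant. Given its spectrum, its quadratic form at a fixed unit vector is distributed as $g^TYg/\|g\|^2$, with $g$ an independent standard Gaussian vector. By [13, Lemma 1],

$$\mathbb P\big(g^TYg>2\operatorname{tr}Y+3\|Y\|\alpha\big)\le e^{-\alpha},\qquad \mathbb P\big(\|g\|^2<m/2\big)\le e^{-m/16}.$$

Take $\alpha=5\delta n\log n$. Apply a union bound over all $T$ and over a $1/4$-net of the unit sphere of each $\mathbb R^T$. There are at most $(9(n+1))^{\delta n}$ vectors to consider. By (2), with probability at least $1-Cn^{-3}$, every $T$ satisfies

$$\|Y_{TT}\|\le C\gamma(\gamma+\log n)\le\Lambda/2 .$$

For $x$ supported in $E$, Cauchy–Schwarz gives $\|x_T\|^2\le\|Y_{TT}\|\,x^TBx$. This is the first half of R($\delta$). The second half follows in the same way from $B^{-1}$ and $A$. A union bound covers all of $\mathcal D$.

*Inequality (14).* Take $\delta=1/(n\Lambda^7)$. For the pair with splitting $(-M\nu,\nu)$, completing the square in $\Delta x^TB\Delta x$ gives

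$$\nu^TM\nu=\nu_F^T(B_{FF})^{-1}\nu_F+\nu_A^T\big((B^{-1})_{AA}\big)^{-1}\nu_A .$$

By Lemma 3 with $\eta=1/\Lambda$, both matrices have norm at most $n\Lambda^6$ with probability at least $1-C/\Lambda$. Then (6) gives $\|R\|^2\le n\Lambda^6/\delta$.

If $\|(I-W)p\|\le\delta\|p\|$, then $\|(I-tW)p\|\le3\delta\|p\|$. Hence $\|p\|^2\le9\|p\|^2/\Lambda$, which forces $p=0$. $\square$

The next lemma shows that nearly singular directions push many variables towards their kinks. For $a_i<1$, let $\sigma_i\in\{-1,1\}$ be the direction from $z_i^*$ to its nearest bound. We write $v_+=\max\{v,0\}$.

**Lemma 5.** *Under the assumptions of Theorem 3, the following holds with probability at least $1-C/\Lambda$. Let $j\ge1$ be an integer with $\Lambda^{10}j\le n/\Lambda$. Put $\delta=\Lambda^8j/n$ and $Z=(1-t)R$. Let $E\in\{F,A\}$, and let $J$ consist of the $\Lambda^{10}j$ indices of $E$ with the smallest margins. Then every $p$ with $\|(Zp)_E\|\ge\|p\|/2$ satisfies*

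$$\sum_{i\in J}\min\{(\sigma_i(Zp)_i)_+,\ \varepsilon\}\ge|J|\,\varepsilon/10,\qquad\text{where }\varepsilon=\|p\|/\sqrt n .$$

*Proof.* We have $\|Z\|\le1$. On the event of Lemma 4, (6) and (7) bound its Frobenius norm:

$$\|Z\|_{\rm Fro}^2\le\delta\operatorname{tr}M\le\delta\Lambda n=|J|/\Lambda .$$

Let $\Theta$ be an independent Haar orthogonal transformation of $\mathbb R^E$, extended by the identity. It commutes with $S$, so $Z$ and $\Theta Z\Theta^T$ have the same law. We may therefore fix a matrix $Z$ with the two norm bounds above and prove the assertion for $\Theta Z\Theta^T$.

The set $V=\{(Zp)_E\mid\|p\|\le1\}$ lies in the unit ball. Its Gaussian width $\mathbb E\sup_{v\in V}g^Tv$ is at most $\sqrt{|J|/\Lambda}$. Let $\Gamma$ be a standard Gaussian $|J|\times|E|$ matrix. The rows of $\Theta$ indexed by $J$, multiplied by the signs $\sigma_i$, are distributed as $(\Gamma\Gamma^T)^{-1/2}\Gamma$.

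Put $\psi(v)=\min\{v_+,1\}$. The following three estimates hold outside an event of probability $Ce^{-c|J|}$; the standard inequalities they use can be found in [18].

1. For all $v\in V$, the sum $\sum_i\psi((\Gamma v)_i)$ is within $|J|/40$ of its mean. Indeed, symmetrization and contraction bound the expected maximal deviation by $4|J|/\sqrt\Lambda$, and the bounded differences inequality applies.

2. For all $v\in V$, $\|\Gamma v\|\le3\sqrt{|J|}$. Indeed, Chevet's inequality bounds the expected maximum by $\sqrt{|J|}+\sqrt{|J|/\Lambda}$, and Gaussian concentration applies.

3. The singular values of $\Gamma$ are within $2\sqrt{|J|}$ of $\sqrt{|E|}$. Since $|J|/|E|\le\gamma/\Lambda$, this gives $\|\sqrt{|E|}(\Gamma\Gamma^T)^{-1/2}-I\|\le1/100$.

If $\|v\|\ge1/2$, then $\mathbb E\psi((\Gamma v)_i)\ge\mathbb E\psi(g_1/2)>0.19$. For every such $v\in V$, the three estimates give

$$\sum_{i\in J}\psi\big(\sqrt{|E|}\,\sigma_i(\Theta v)_i\big)\ge(0.19-0.025-0.03)\,|J|\ge|J|/10 .$$

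Replacing $|E|$ by $n$ can only increase the left side. Scaling by $\|p\|$ and taking a union bound over $j$ and $E$ completes the proof. $\square$

**Lemma 6.** *On the events of Lemmas 4 and 5, Condition E holds.*

*Proof.* Let $p=z-z^*\ne0$, and put $r=r(z)$, $\varepsilon=\|p\|/\sqrt n\le\gamma$ and $\omega=\|r\|/\|p\|$. Suppose, for a contradiction, that $\omega<\varepsilon/\Lambda^{40}$.

Put $x=P(z)$ and $s=x-z$, and let $(\beta,\nu)$ be the splitting of $(x-x^*,s-s^*)$. The scalar projections give

$$\beta_i\nu_i\ge a_i|\nu_i|,\qquad\text{and}\qquad |\nu_i|\ge\min\{(\sigma_ip_i-a_i)_+,\,1\}\ \text{ if }a_i<1. \tag{15}$$

Moreover,

$$p=W(p-2\nu)+r. \tag{16}$$

It follows that $4\beta^T\nu=\|p\|^2-\|p-2\nu\|^2\le\|p\|^2-\|p-r\|^2$. Therefore

$$\sum_ia_i|\nu_i|\le\omega\|p\|^2/2. \tag{17}$$

There are two cases.

**(a) $\varepsilon n<\Lambda^{13}$.** All margins are at least $1/(\gamma n)$, so (17) gives $2\|\nu\|_1\le\Lambda^{14}\sqrt n\,\omega\|p\|$. Take $\delta=\Lambda/n$. By (8), each column of $R$ has norm at most $\sqrt n$. Since $R$ commutes with $W$, (16) yields

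$$\|(I-W)Rp\|\le\|Rr\|+2\|R\nu\|\le2\Lambda^{14}n\omega\|p\|.$$

Now $p=(1-t)Rp+t(I-W)Rp$. By (14), this implies $\|p\|\le3\Lambda^8\|(I-W)Rp\|$. Hence $\omega\ge1/(6\Lambda^{22}n)>\varepsilon/\Lambda^{40}$, a contradiction.

**(b) $\varepsilon n\ge\Lambda^{13}$.** Put $j=\lfloor\varepsilon n/\Lambda^{12}\rfloor$. Then

$$j\ge\Lambda,\qquad \varepsilon\le2\Lambda^{12}j/n,\qquad \omega\le j/(n\Lambda^{13}),\qquad \Lambda^{10}j\le n/\Lambda .$$

*We first show that $\nu$ is small.* Let $T_0$ be the set of indices with $a_i<j/(2\gamma n)$. By Assumption 1, $|T_0|\le j$. Order the other indices by decreasing $|\nu_i|$, and cut them into blocks $T_1,T_2,\dots$ of size $j$, the last possibly smaller. By (17),

$$\sum_{l\ge2}\|\nu_{T_l}\|\le\frac1{\sqrt j}\sum_{i\notin T_0}|\nu_i|\le\frac{\gamma n\omega\|p\|^2}{j^{3/2}}\le\sqrt j\,\varepsilon .$$

Take $\delta=3j/n$ and $T=T_0\cup T_1$. By (16), relation (5) holds with $q=(1-t)p+tr$, and $\|q\|\le3\delta\|p\|$. Take the inner product of $\beta+M\nu=Rq$ with $\nu_T$. Using $\beta_i\nu_i\ge0$ and Lemma 1, we get

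$$\frac{\|\nu_T\|}{\Lambda}\le\|(Rq)_T\|+\Lambda\sum_{l\ge2}\|\nu_{T_l}\|\le2\Lambda\sqrt j\,\varepsilon .$$

Thus $\nu$ is a sum of vectors with at most $2j$ nonzero entries each, and their norms satisfy

$$\|\nu_T\|+\sum_{l\ge2}\|\nu_{T_l}\|\le3\Lambda^2\sqrt j\,\varepsilon . \tag{18}$$

*We next show that $p$ is close to $Zp$.* Now take $\delta=\Lambda^8j/n$, as in Lemma 5. By (16),

$$p-Zp=tRr-2tWR\nu=tRr-(M-I)\nu .$$

Applying (8) to each vector in (18) gives

$$\|p-Zp\|\le\big(\omega/\delta+6\Lambda^{-3/2}\big)\|p\|\le\|p\|/\Lambda.$$

Hence $\|(Zp)_E\|\ge\|p\|/2$ for $E=F$ or for $E=A$. Let $J$ be the corresponding set in Lemma 5.

Partition $J$ into sets $J'$ of size $\Lambda^8j/2$. Apply Lemma 1 to the union of $J'$ with the support of each vector in (18). This gives

$$\|(p-Zp)_{J'}\|\le\sqrt{\Lambda/\delta}\;\omega\|p\|+3(\Lambda+1)\Lambda^2\sqrt j\,\varepsilon\le4\Lambda^3\sqrt j\,\varepsilon .$$

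By Cauchy–Schwarz on each $J'$, we obtain $\|(p-Zp)_J\|_1\le6|J|\varepsilon/\Lambda$.

*Finally, we show that $\nu$ is large.* For $i\in J$, Assumption 1 gives $a_i\le\gamma|J|/n\le\varepsilon/\Lambda$. Combining Lemma 5 with (15) and $\varepsilon\le\gamma$, we find

$$\|\nu_J\|_1\ge\frac{|J|\varepsilon}{\gamma}\Big(\frac1{10}-\frac7\Lambda\Big)\ge\frac{|J|\varepsilon}{20\gamma}.$$

But (18) gives $\|\nu_J\|_1\le\sqrt{|J|}\,\|\nu\|\le3|J|\varepsilon/\Lambda^3$. This is a contradiction. $\square$

*Proof of Theorem 3.* By Lemmas 4, 5 and 6, the hypotheses of Theorem 2 hold with probability at least $1-C/\Lambda$. The operation counts follow from the definition of BEPA. $\square$

**Corollary.** *Fix $\alpha\in(0,1/2]$ and a set $F$ of size $m\in[\alpha n,(1-\alpha)n]$. In each of the following two models, BEPA returns the exact solution with probability $1-O_\alpha(1/\log n)$, using at most $\log_2n$ faces and $(\log n)^{O(1)}$ steps. All random choices are independent.*

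1. *The box is $[0,1]^n$. The Hessian has any prescribed positive eigenvalues and Haar eigenvectors. The entries of $x_F^*$ are uniform on $(0,1)$. The other variables are at prescribed bounds, with multipliers whose magnitudes are uniform on $(0,\mu)$, where $N(\mu)=m$. The method is applied to $f/\mu$.*

2. *The problem is to minimize $(s^*)^Tx$ subject to $Gx=Gx^*$ and $x\ge0$, where $G$ is a standard Gaussian $m\times n$ matrix. The entries of $x_F^*$ and $s_A^*$ are absolute values of standard Gaussian variables, and the other entries of $x^*$ and $s^*$ are zero.*

*Proof.* In the first model, $N(1)=m$ after scaling. In the second, $h_i=\infty$ on the uniformly distributed row space of $G$, and $h_i=0$ on its orthogonal complement. So $N\equiv m$. Conditionally on $x^*$ and $s^*$, Assumption 2 holds in both models.

The margins are independent and satisfy $c\theta\le\mathbb P(a_i\le\theta)\le C\theta$ for $0<\theta<1$. Consider the $i$-th smallest margin in $F$ or in $A$. It is below $i/(\gamma n)$ with probability at most $(C/\gamma)^i$. For $\gamma$ large, Chernoff's bound shows that it exceeds $\gamma i/n$ with probability at most $e^{-c\alpha\gamma i}$. Also, $\mathbb E\|z^*\|^2\le Cn$.

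Thus Assumption 1 fails with probability $O_\alpha(1/\gamma)$. Apply Theorem 3 with $\gamma=\log n$ and $\Lambda=O(\log^3n)$. $\square$

**Remarks.** In the first model, $\mu$ lies between $\alpha\min_ih_i$ and $\alpha^{-1}\max_ih_i$, and it is needed only up to a factor of 2. If it is unknown, one can try the powers of 2 in this range, since Step 4 verifies the answer. For condition number $\kappa$, this multiplies the work by $O_\alpha(\log 2\kappa)$.

Matrix inversion has polylogarithmic arithmetic depth [6]. Hence both classes of problems in the corollary can be solved, with probability tending to one, in polylogarithmic parallel time using polynomially many exact-arithmetic processors.

## 5 Conclusions

For the planted random problems studied here, logarithmically many faces suffice to find the exact solution, independently of the conditioning. Euclidean regularization and projections are enough to achieve this, without barriers or interior iterates. This gives a rigorous average-case counterpart to the observations in [3].

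The theorem has limitations. It concerns BEPA and does not bound the iterations of the algorithm in [3]. The powers of $\Lambda$ are very large and have not been optimized, so no claim is made for practical dimensions. The solution must be independent of the eigenvectors, and the multipliers must have the scale fixed by Assumptions 1 and 2. The proof also uses both bounds on the margins: the lower bound limits the number of uncertain variables, and the upper bound supplies the constraints that block nearly singular directions.

Two questions remain open. The first is whether the result holds when the linear term is drawn at random instead of the solution. The second is whether a method with feasible iterates and an adaptive trust radius admits the same bound.
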